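# The Exact Worst-Case Misclassification Rate of Universal Adversarial Perturbations for Quantum Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

A large enough additive Universal Adversarial Perturbation (UAP) sends all inputs of an amplitude-encoded quantum classifier to one class. On $k$ balanced classes, the misclassification rate then reaches the plateau $(k-1)/k$. We ask what rate can be guaranteed at a given norm $R$, for every dataset and every classifier. Under a mean-square norm constraint, the answer is exactly

$$\frac{k-1}{k}\cdot\frac{R^2}{1+R^2}$$

at integer $R^2$, with linear interpolation in $R^2$ in between. The optimal attack never consults the classifier. It adds randomly signed data samples whose class counts follow Bose–Einstein statistics. Under a strict norm constraint, the gap to the plateau is still $\Theta(R^{-2})$. For unequal class proportions, the worst-case accuracy is asymptotically a ratio of complete homogeneous symmetric polynomials. Unitary UAPs admit no comparable guarantee: in dimension $d$, a successful one can be forced down to fidelity $O(\log d/d)$, which is optimal up to the logarithm.

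## Introduction

Quantum classifiers, including those built from Parametrized Quantum Circuits (PQCs), can be fooled by a single perturbation applied to all of their inputs. Anil, Vinod and Narayan (2024) study two kinds. An *additive* UAP is added to a classical vector before amplitude encoding. A *unitary* UAP acts on the state, subject to a constraint on average fidelity.

Their Theorem 1 shows that an additive perturbation $p$ collapses all inputs to one class once $\|p\|$ exceeds a threshold. That threshold is at least $4d/\gamma$, where $d$ is the dimension and $\gamma\le1$ is the classifier's margin at $p/\|p\|$. Their experiments show the misclassification rate rising to $(k-1)/k$, which they attribute to this collapse.

We determine how much of that curve is unavoidable. The answer depends on neither the dimension nor the margin. For $16\times16$ images, the collapse bound requires norm at least $1024$. Our attack has root-mean-square norm $7$ and makes any classifier err, in expectation, on $49\%$ of two balanced classes or $73.5\%$ of four. The contributions are as follows:

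- We give a training-free additive attack that works against all classifiers of the encoded state at once (Theorem 1).
- We prove that it is exactly minimax optimal for balanced classes under a mean-square constraint (Theorem 2). In the worst case, white-box access gives the adversary no advantage.
- We obtain asymptotically matching bounds under a strict constraint, for all class proportions (Theorem 3). An ordinary PQC comes within $1/k$ of the optimal accuracy (Theorem 4).
- We construct a classifier that withstands all unitary UAPs of fidelity $\Omega(\log d/d)$ (Theorem 5).

## Related Work

### Universal Attacks on Classifiers

UAPs originate with Moosavi-Dezfooli et al. (2017). They were later explained through flatness or shared curvature of decision boundaries (Moosavi-Dezfooli et al. 2018). Dohmatob (2020) gives classifier-independent bounds in terms of distances between the class distributions.

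In the quantum setting, Gong and Deng (2022) analyze unitary UAPs on Haar-random inputs, and Weber et al. (2021) certify individual inputs. Dowling et al. (2026) give evidence that chaotic circuits resist universal attacks by product unitaries, an analysis that does not cover amplitude encoding. We know of no earlier determination of the worst-case rate as a function of the norm.

### Hiding an Input Among Decoys

The idea of adding valid inputs as decoys comes from jamming. In a Gaussian arbitrarily varying channel, the jammer confuses the decoder by sending one codeword (Csiszár and Narayan 1991) or a superposition of several (Hosseinigoki and Kosut 2019). Strict and mean-square power constraints were distinguished by Hughes and Narayan (1987). Independent decoys also appear in the shuffle model of privacy (Su, Cheng and Wang 2025).

Independent decoys conceal *which summand* is the input, but they conceal its *label* poorly. With $R^2$ of them and two classes, a majority vote retains an advantage of order $1/R$. We correlate the decoy labels, which reduces the advantage to order $1/R^2$, and we prove that the resulting constant is optimal.

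## Background

**Data.** A dataset is a distribution of pairs $(x,c)$, where $x\in\mathbb R^d$ is a unit vector, $c\in\{0,\dots,k-1\}$ and $k\ge2$. Class $c$ has probability $\pi_c>0$, conditional distribution $\mu_c$, and average state $\rho_c=\mathbb E_{\mu_c}xx^T$. The dataset is *balanced* if all $\pi_c=1/k$. Its *purity* is $\omega=\max_c\operatorname{Tr}\rho_c^2$.

**Quantum Classifiers.** Amplitude encoding maps $y\ne0$ to the state $yy^T/\|y\|^2$. We therefore call any measurable map $f$ from $\mathbb R^d$ to probability vectors on the labels a *classifier* if

$$f(\lambda y)=f(y)\qquad\text{for all real }\lambda\neq0 .$$

This allows noise, finitely many shots, joint measurements on many copies, and arbitrary post-processing.

A *PQC classifier*, as in Anil et al., outputs a label maximizing $y^\dagger M^cy$, where $M^c\succeq0$ and $\sum_cM^c=I$. Every such family is realized by a circuit extending the isometry $|\psi\rangle|0\rangle\mapsto\sum_c\sqrt{M^c}|\psi\rangle|c\rangle$.

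**Worst-Case Accuracy.** The accuracy under the perturbation $p$ is $a(p)=\mathbb E f_c(x+p)$. A classifier is *perfect* if $a(0)=1$, and its misclassification rate is then $1-a(p)$. For fixed $\pi$, define

$$A_\pi(R)=\sup\ \inf_{\|p\|\le R}a(p),\qquad \bar A_\pi(R)=\sup\ \inf_{\mathbb E\|p\|^2\le R^2}\mathbb E\,a(p).$$

The suprema range over dimensions, datasets and perfect classifiers. In the second infimum, $p$ is random and independent of the input, so each draw is a UAP. Our upper bounds do not use perfection.

## Additive UAPs

**Motivation.** The encoded state does not record a global sign. Consequently, if $p$ is a sum of $m$ randomly signed samples, the input looks like one more term of that sum. The signs keep the norm near $\sqrt m$. What remains is to choose class counts that reveal as little as possible about the extra term.

### A Classifier-Independent Attack

For a count vector $\mathbf m\in\mathbb Z_{\ge0}^k$, write $\pi^{\mathbf m}=\prod_c\pi_c^{m_c}$ and $|\mathbf m|=\sum_cm_c$. Let $\mathbf 1_c$ denote the $c$-th unit count vector. Define

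$$h_m=\sum_{|\mathbf m|=m}\pi^{\mathbf m},\qquad \nu_m(\mathbf m)=\frac{\pi^{\mathbf m}}{h_m}\quad(|\mathbf m|=m),\qquad v_n=\frac{h_n}{h_{n-1}} .$$

Here $h_m$ is the complete homogeneous symmetric polynomial. The distribution $\nu_m$ has no multinomial coefficient: for balanced classes it is uniform on count vectors. It satisfies

$$\pi_c\,\nu_m(\mathbf m)=v_{m+1}\,\nu_{m+1}(\mathbf m+\mathbf 1_c).\tag{1}$$

Let $z_{c,i}$, for $i\ge1$, be independent samples from $\mu_c$, each multiplied by an independent uniform sign. Put $S(\mathbf m)=\sum_c\sum_{i\le m_c}z_{c,i}$. The attack is

$$p_m=S(\mathbf m),\qquad \mathbf m\sim\nu_m .$$

Complete proofs of the following statements are in the Technical Appendix.

**Lemma 1.** *There is a coupling of $\mathbf M\sim\nu_m$ and $\mathbf N\sim\nu_{m+1}$ in which $\mathbf N-\mathbf M$ is always a unit count vector. The sequence $v_n$ is nonincreasing, $nv_n$ is nondecreasing, and*

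$$\pi_{\max}\le v_n\le\pi_{\max}+\frac{1-\pi_{\max}}n .$$

*The upper bound is an equality for balanced classes.*

*Proof sketch:* Induct on $k$ using log-concavity of $h_m$. The coupling is an instance of classical monotonicity results (Efron 1965; Harper 1974).

The next lemma exchanges the input with a decoy. Its weight $w$ will later enforce a strict norm constraint.

**Lemma 2.** *Let $w\ge0$ be bounded, measurable and even. Draw $\mathbf n\sim\nu_{m+1}$ and put $s=S(\mathbf n)$. For $n_c\ge1$, let $W_c=n_c^{-1}\sum_{i\le n_c}w(s-z_{c,i})$. Every classifier satisfies*

$$\mathbb E\,[w(p_m)a(p_m)]\le v_{m+1}\,\mathbb E\max_{c:\,n_c\ge1}W_c .$$

*Proof sketch:* By (1), given the total counts, all classes present are equally likely to be the input's class.

**Theorem 1.** *For every dataset, $\mathbb E\|p_m\|^2=m$. For every classifier,*

$$\mathbb E\,a(p_m)\le\frac{h_{m+1}}{h_m}.$$

*For balanced classes, the expected error is thus at least $\frac{k-1}k\cdot\frac m{m+1}$.*

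*Proof sketch:* Take $w=1$ in Lemma 2.

### Optimality

The extremal datasets are simple. Split $d=kD$ coordinates into $k$ blocks of size $D$, and let $c(i)$ be the block containing $i$. In the *basis dataset* $\mathcal B_D$, the distribution $\mu_c$ is uniform on the basis vectors $e_i$ of block $c$. Its purity is $1/D$.

A *profile* is a finite list of labelled weights $(u_j,c_j)$ with $u_j\ge0$ and $\sum_ju_j=1$. A *rule* $g$ maps profiles to probability vectors on the labels, ignoring order and zero weights. It is *$L$-Lipschitz* if changing the weights from $u$ to $u'$ changes each $g_c$ by at most $L\|u-u'\|_1$.

For $p\in\mathbb R^d$ with $t=\|p\|^2$, let $P(p,c)$ be the profile consisting of all pairs $\big(p_j^2/(1+t),c(j)\big)$ and one additional pair $\big(1/(1+t),c\big)$.

**Lemma 3.** *For every $L$-Lipschitz rule $g$, there is a perfect classifier on $\mathcal B_D$ such that, for all $p$,*

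$$a(p)\ge\sum_c\pi_c\,g_c(P(p,c))-\frac{6L+2}{\sqrt D}.$$

*Proof sketch:* Apply $g$ to the squared amplitudes. A single $p$ has little overlap with most inputs.

This reduces lower bounds to the design of rules, and gives the main result.

**Theorem 2.** *Let the classes be balanced, let $R\ge0$, and put $n=\lfloor R^2\rfloor+1$. Then*

$$\bar A_\pi(R)=\frac1k+\frac{k-1}{k}\cdot\frac{2n-R^2}{n(n+1)} .$$

*In particular, $1-\bar A_\pi(R)=\frac{k-1}{k}\cdot\frac{R^2}{1+R^2}$ when $R^2$ is an integer.*

*Proof sketch:* The adversary mixes $p_{n-1}$ and $p_n$. The defender uses a rule whose accuracy is bounded below by an affine function of $\|p\|^2$.

At integer $R^2$, the proof also shows that a *single measurement shot* of the block index is an optimal defense as $D\to\infty$.

We turn to the strict constraint $\|p\|\le R$ and arbitrary class proportions.

**Theorem 3.** *Let $n=\lfloor R^2\rfloor+1$.*

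1. *For all $\pi$ and $R$, $A_\pi(R)\ge h_n/h_{n-1}$. Equality holds for $R<\sqrt2$.*
2. *If $R^2$ is not an integer, every classifier on a dataset of purity $\omega$ satisfies*
$$\inf_{\|p\|\le R}a(p)\le\frac{h_n}{h_{n-1}}+\frac{2R^4\omega}{(R^2-\lfloor R^2\rfloor)^2}.$$
*Hence the worst case over datasets of purity at most $\omega$ tends to exactly $h_n/h_{n-1}$ as $\omega\to0$.*
3. *As $R\to\infty$, uniformly in $k$ and $\pi$,*
$$A_\pi(R)=\big(1+O(R^{-1/2})\big)\frac{h_n}{h_{n-1}} .$$
4. *For balanced classes and all $R>0$,*
$$\frac1{2(1+R^2)}\le A_\pi(R)-\frac1k\le\frac{50}{R^2}.$$

*Proof sketch:* The defender lists the heavy coordinates and runs the coupling of Lemma 1 backwards. The adversary uses Lemma 2 with a weight supported on the ball of radius $R$.

Since $v_1=1$, no positive misclassification rate can be guaranteed at strict norm below $1$. At norm $1$, the guarantee for balanced classes jumps to $(k-1)/(2k)$.

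### PQC-Based Classifiers

The defenses above are randomized. When there are many classes, a deterministic PQC classifier does almost as well.

**Theorem 4.** *For all $k$, $R$ and $\epsilon>0$, there are a balanced dataset and a perfect PQC classifier such that*

$$a(p)\ge\frac1k\left\lceil\frac k{1+R^2}\right\rceil-\epsilon\qquad\text{whenever }\|p\|\le R .$$

*Proof sketch:* Place the labels on a cycle and minimize the mean directed distance to the prediction. Count the surviving classes as in the cycle lemma of Dvoretzky and Motzkin (1947).

For $R^2=n-1$, the main term is within $1/k$ of $v_n$, and it equals $v_n$ when $n$ divides $k-1$. The theorem also shows that no norm below $\sqrt{k-1}$ guarantees the plateau for PQCs.

### The Role of the Encoding

The inverse-square law fails for classifiers that see the raw vector. Take balanced data $x=\pm1$ on the line. Output the positive label with probability $\frac12+\frac{y}{2(R+1)}$ for $|y|\le R+1$. The accuracy is then $\frac12+\frac1{2(R+1)}$ for every $|p|\le R$. For large $R$, this exceeds the bound of Theorem 3(4).

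Like the theory of Anil et al., our model omits pixel clipping. If the signs are dropped from $p_m$, the proof of Theorem 1 no longer uses any symmetry of $f$. Its accuracy bound then holds with arbitrary preprocessing, including clipping, at norm at most $m$.

## Unitary UAPs

### Motivation

For a unitary $U$, let $F(U)=\mathbb E|\langle x|U|x\rangle|^2$ be the average fidelity and $a(U)=\mathbb Ef_c(Ux)$ the accuracy. Classifiers now accept complex states.

On nearly orthogonal data, the additive attack $p_1$ retains fidelity about $1/2$ and already gets halfway to the plateau. A unitary has $d^2$ parameters, so one might expect it to do at least as well. In the worst case it does far worse.

### Worst-Case Fidelity

**Theorem 5.**

1. *For all sufficiently large $d$, there are $d^4$ real states in dimension $d$, with pairwise overlaps $o(1)$, and a PQC classifier giving each its own label, with the following property. On the uniform dataset, every unitary with $F(U)\ge640\ln d/d$ satisfies*
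$$1-a(U)\le\frac{65}{d\,F(U)} .$$
2. *For every dataset, every classifier and $0<\epsilon<1/4$,*
$$\inf_{F(U)\ge\epsilon/d}a(U)\le\pi_{\max}+4\epsilon .$$

*Proof sketch:* In a large random code, every unitary retains nearly the same component along most inputs. It can steer only $O(d^2)$ of them towards other codewords. Part 2 uses a Haar-random unitary.

Merging labels cannot reduce accuracy, so part 1 also holds for two classes if classical post-processing is allowed. Thus no unitary generator, however deep, can improve the worst-case fidelity of a random unitary by more than a logarithmic factor.

## Discussion and Conclusion

Amplitude encoding alone forces every classifier towards the plateau at an inverse-square rate. The attack needs only labelled samples, and it transfers between all classifiers of the same data. The guarantee is exactly optimal for balanced classes under a mean-square constraint. Unitary attacks have no dimension-free guarantee of this kind.

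Three refinements remain open. We have not found the best constant in Theorem 3(4), or the exact mean-square value for unequal proportions. We also do not know whether the logarithm in Theorem 5 is necessary.

## Ethics Statement

This work is theoretical, and no deployed system was attacked. Its additive guarantees concern perturbations comparable to or larger than the input, so checking the norm before encoding is a natural countermeasure.

## Technical Appendix: Theoretical Proofs

### Lemma 1

**Proof:** By the Jacobi–Trudi identity, $h_m^2-h_{m-1}h_{m+1}$ is the Schur polynomial $s_{(m,m)}$, which has nonnegative coefficients (Macdonald 1995). Hence $v_n$ is nonincreasing. Also $h_n\ge\pi_ch_{n-1}$ for every $c$, so $v_n\ge\pi_{\max}$.

We build the coupling by induction on the number of classes, allowing unnormalized positive weights $\pi_c$. One class is trivial. In general, let $T_m=m-m_0$ under $\nu_m$. For $0\le j\le m$,

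$$\Pr[T_m\le j]=\pi_0^{m-j}h_j/h_m .$$

It follows that

$$\Pr[T_{m+1}\le j]=\frac{\pi_0}{v_{m+1}}\Pr[T_m\le j]\le\Pr[T_m\le j],$$

$$\Pr[T_{m+1}\le j+1]=\frac{v_{j+1}}{v_{m+1}}\Pr[T_m\le j]\ge\Pr[T_m\le j].$$

The quantile coupling therefore has $T_m\le T_{m+1}\le T_m+1$.

Given their total $j$, the counts of classes $1,\dots,k-1$ have the law $\nu_j$ for the remaining weights. If $T_{m+1}=T_m$, take these counts to be equal. Otherwise, couple them by induction. In both cases exactly one count increases by one.

Finally, $nh_n=\sum_c\sum_{|\mathbf m|=n-1}(m_c+1)\pi_c\pi^{\mathbf m}$, and so

$$nv_n=1+\mathbb E_{\nu_{n-1}}\sum_c\pi_cm_c .$$

By the coupling, this is nondecreasing in $n$. It is at most $1+(n-1)\pi_{\max}$, with equality for balanced classes. ∎

### Lemma 2

**Proof:** Fix $\mathbf m$ and $c$. Put $p=S(\mathbf m)$, and let $x\sim\mu_c$ be independent of $p$. Since $p$ is symmetric and both $w$ and $f$ are even,

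$$\mathbb E\,w(p)f_c(p+x)=\mathbb E\,w(p)f_c(p-x).$$

We may therefore replace $x$ by the signed sample $z_{c,m_c+1}$. Set $\mathbf n=\mathbf m+\mathbf 1_c$ and $s=S(\mathbf n)$. The summands of class $c$ are exchangeable, so the expectation equals $\mathbb E[f_c(s)W_c\mid\mathbf n]$.

Multiply by $\pi_c\nu_m(\mathbf m)$, sum over $\mathbf m$ and $c$, and apply (1):

$$\mathbb E[w(p_m)a(p_m)]=v_{m+1}\,\mathbb E\sum_{c:\,n_c\ge1}f_c(s)W_c .$$

The claim follows because $f(s)$ is a probability vector and $W_c\ge0$. ∎

### Theorem 1

**Proof:** Given the counts, the $m$ summands are independent unit vectors of mean zero. Hence $\mathbb E\|p_m\|^2=m$. Lemma 2 with $w=1$ gives $\mathbb Ea(p_m)\le v_{m+1}$, and Lemma 1 evaluates this for balanced classes. ∎

### Lemma 3

**Proof:** Let $f(y)$ be $g$ applied to the profile $\big(y_j^2/\|y\|^2,c(j)\big)_j$, except that nonzero multiples of $e_j$ receive the label $c(j)$. Choose $f(0)$ arbitrarily. This classifier is perfect.

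Fix $p$ and put $t=\|p\|^2$. Call $i$ exceptional if $p+e_i$ is a multiple, possibly zero, of some $e_j$ with $j\ne i$. In that case $p_i=-1$ and $p$ has at most two nonzero coordinates. Exceptional inputs thus have total probability at most $2/D$.

For any other $i$, the probability of a correct answer is at least $g_{c(i)}$ evaluated on the profile of $p+e_i$. That profile and $P(p,c(i))$ are the normalizations of

$$b=\big((p_j^2)_{j\ne i},\,0,\,(1+p_i)^2\big),\qquad b'=\big((p_j^2)_{j\ne i},\,p_i^2,\,1\big),$$

with identical labels. Their $\ell_1$ distance is at most

$$\frac{2\|b-b'\|_1}{\|b'\|_1}\le\frac{4(|p_i|+p_i^2)}{1+t}.$$

Averaged over a block, this is at most $4(\sqrt{t/D}+t/D)/(1+t)\le6/\sqrt D$. The Lipschitz property completes the proof. ∎

### Theorem 2

**Proof:** *Upper bound.* Use $p_{n-1}$ with probability $n-R^2$, and $p_n$ otherwise. The mean-square norm is $R^2$. By Theorem 1, the expected accuracy is at most

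$$\frac1k+\frac{k-1}k\left(\frac{n-R^2}{n}+\frac{R^2-n+1}{n+1}\right)=\frac1k+\frac{k-1}k\cdot\frac{2n-R^2}{n(n+1)} .$$

*Lower bound.* Define the Lipschitz function

$$\phi(u)=\frac{(2n+1-1/u)_+}{n(n+1)},\qquad\phi(0)=0 .$$

Suppose exactly $r$ weights of a profile have $\phi(u_j)>0$. They sum to at most $1$, so by Cauchy–Schwarz their reciprocals sum to at least $r^2$. Therefore

$$\sum_j\phi(u_j)\le\frac{r(2n+1-r)}{n(n+1)}\le1 .$$

The last step is the inequality $(r-n)(r-n-1)\ge0$, which holds for integers. Consequently

$$g_c=\frac1k+\sum_j\phi(u_j)\left(\mathbb 1[c_j=c]-\frac1k\right)$$

is a probability vector. It defines a rule whose Lipschitz constant is independent of $D$.

In the average of $g_c(P(p,c))$ over $c$, the contribution of each coordinate of $p$ cancels. Only the additional pair remains:

$$\frac1k\sum_cg_c(P(p,c))=\frac1k+\frac{k-1}k\,\phi\!\left(\frac1{1+\|p\|^2}\right)\ge\frac1k+\frac{k-1}k\cdot\frac{2n-\|p\|^2}{n(n+1)} .$$

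Apply Lemma 3, take the expectation over $p$, and let $D\to\infty$. This proves the theorem.

The single-shot rule $g_c=\sum_{j:c_j=c}u_j$ gives the average $\frac1k+\frac{k-1}{k(1+\|p\|^2)}$. By Jensen's inequality, it too attains the bound at integer $R^2$. ∎

### Theorem 3

**Proof:** *Part 1.* Using the coupling of Lemma 1 at each level, define

$$\kappa(c\mid\mathbf n)=\Pr[\mathbf M=\mathbf n-\mathbf 1_c\mid\mathbf N=\mathbf n],$$

and choose $\kappa(\cdot\mid\mathbf 0)$ arbitrarily. For $|\mathbf m|=m$, we have $\nu_m(\mathbf m)=\sum_c\nu_{m+1}(\mathbf m+\mathbf 1_c)\,\kappa(c\mid\mathbf m+\mathbf 1_c)$. By (1),

$$\sum_c\pi_c\,\kappa(c\mid\mathbf m+\mathbf 1_c)=v_{|\mathbf m|+1}\qquad\text{for every }\mathbf m.\tag{2}$$

Consider the following rule. Draw $\tau$ uniformly from the nonempty interval $J=\big(\frac1{n+1},\frac1{1+R^2}\big)$. Let $\mathbf n$ count, by label, the weights exceeding $\tau$. Output a label drawn from $\kappa(\cdot\mid\mathbf n)$. Changing $u$ to $u'$ changes these counts with probability at most $\|u-u'\|_1/|J|$, so the rule is Lipschitz.

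Let $\|p\|\le R$. The additional weight of $P(p,c)$ exceeds $\tau$, so the counts are $\mathbf m+\mathbf 1_c$, where $\mathbf m$ depends only on $p$ and $\tau$. At most $n$ weights exceed $1/(n+1)$, so $|\mathbf m|+1\le n$. By (2) and the monotonicity of $v$,

$$\sum_c\pi_cg_c(P(p,c))\ge v_n .$$

Lemma 3 with $D\to\infty$ gives $A_\pi(R)\ge v_n$. Equality for $R<\sqrt2$ follows from Theorem 1, because $\|p_0\|=0$ and $\|p_1\|=1$ always.

For the remaining parts, fix a dataset and a classifier, and write $\alpha=\inf_{\|p\|\le R}a(p)$.

*Part 2.* For independent signed samples $z_1,\dots,z_m$ from classes $c_1,\dots,c_m$,

$$\mathbb E\Big(\Big\|\sum_iz_i\Big\|^2-m\Big)^2=4\sum_{i<j}\operatorname{Tr}(\rho_{c_i}\rho_{c_j})\le2m^2\omega .\tag{3}$$

Take $m=n-1$. By Chebyshev's inequality, $\delta=\Pr[\|p_m\|>R]\le2m^2\omega/(R^2-m)^2$. Theorem 1 gives $\alpha(1-\delta)\le v_n$, and hence $\alpha\le v_n+\delta$. The datasets used in Part 1 have purity tending to zero, so they supply the matching lower bound.

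*Part 3.* Let $R\ge4$ and $m=\lfloor(R-\sqrt R)^2\rfloor$. Apply Lemma 2 with $w(y)=(R-\|y\|)_+$.

This function is $1$-Lipschitz, so $W_c\le w(s)+1$. Under the coupling of Lemma 1, $s=p_m+z$, where $z$ is a unit vector with conditional mean zero given $p_m$. Thus $\mathbb Ew(s)\le\mathbb Ew(p_m)+1$, and

$$\alpha\,\mathbb Ew(p_m)\le v_{m+1}\big(\mathbb Ew(p_m)+2\big).$$

We have $\mathbb Ew(p_m)\ge R-\sqrt m\ge\sqrt R$, and $(m+1)v_{m+1}\le nv_n$ by Lemma 1. Therefore

$$\alpha\le v_n\,\frac{R^2+1}{(R-\sqrt R)^2}\left(1+\frac2{\sqrt R}\right).$$

Together with Part 1, this proves the claim.

*Part 4.* The lower bound follows from Part 1, since $v_n-\frac1k=\frac{k-1}{kn}$. The upper bound is trivial for $R<7$.

For $R\ge7$, take $m=\lfloor R^2/4\rfloor$ and $w(y)=(1-\|y\|^2/R^2)_+^2$. By Jensen's inequality, $\mathbb Ew(p_m)\ge9/16>1/2$. The function $w$ is $C^1$ with $\|\nabla w\|\le2/R$, and $\nabla^2w\preceq8R^{-2}I$ away from the sphere $\|y\|=R$. Hence, for unit $z$,

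$$w(y+z)\le w(y)+\langle\nabla w(y),z\rangle+4/R^2 .$$

In the notation of Lemma 2, put $s_c=\sum_{i\le n_c}z_{c,i}$ and $Y=\max_{c:n_c\ge1}\|s_c\|/n_c\le1$. The last inequality gives $W_c\le w(s)+2Y/R+4/R^2$. Applied to $s=p_m+z$, it also gives $\mathbb Ew(s)\le\mathbb Ew(p_m)+4/R^2$. Lemma 2 now yields

$$\alpha\le v_{m+1}(1+\eta),\qquad\eta=\frac{16}{R^2}+\frac4R\,\mathbb EY .\tag{4}$$

It remains to bound $\mathbb EY$. Under the uniform law $\nu_{m+1}$, the probability $\Pr[n_c=j]$ is nonincreasing in $j$. It is therefore at most $\Pr[n_c=0]=\frac{k-1}{m+k}\le\frac k{m+1}$. Given $n_c=j$, equation (3) implies $\mathbb E\|s_c\|^4\le3j^2$. By Markov's inequality and a union bound,

$$\Pr[Y>u]\le\frac{k^2}{m+1}\sum_{j\ge1}\min\left\{1,\frac3{j^2u^4}\right\}\le\frac{k^2}{m+1}\cdot\frac{2\sqrt3}{u^2}\le\frac{16k^2}{R^2u^2}.$$

Integrating the minimum of this bound and $1$ gives $\mathbb EY\le8k/R$, so $\eta\le40k/R^2$. Since $Y\le1$ and $R\ge7$, we also have $\eta\le1$. Substituting $v_{m+1}\le\frac1k+\frac4{R^2}$ in (4),

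$$\alpha\le\frac1k+\frac\eta k+\frac{4(1+\eta)}{R^2}\le\frac1k+\frac{48}{R^2}.\qquad∎$$

### Theorem 4

**Proof:** Use $\mathcal B_D$ with balanced classes, and let $\Pi_c$ project onto block $c$. Write $[j]\in\{0,\dots,k-1\}$ for the residue of $j$ modulo $k$. The matrices

$$M^j=\frac2{k(k-1)}\sum_c\big(k-1-[j-c]\big)\Pi_c$$

are positive semidefinite and sum to $I$. The resulting classifier minimizes $\ell_j(y)=\sum_c[j-c]\,\|\Pi_cy\|^2$, and it is perfect.

Fix $\|p\|\le R$, and define $G_j=\ell_j(p)+j$ for all integers $j$. Then

$$G_{j+k}=G_j+k,\qquad G_{j+1}-G_j\le1+R^2 .$$

For an input $e_i$ of class $c$ and $1\le q\le k-1$,

$$\ell_{c+q}(p+e_i)-\ell_c(p+e_i)=G_{c+q}-G_c+2qp_i .\tag{5}$$

Let $H_c=\min_{j\ge c}G_j$ and $\Delta_c=H_{c+1}-H_c\ge0$. Then $\sum_{c=0}^{k-1}\Delta_c=k$. If $\Delta_c>0$, then $H_c=G_c$, and so $G_{c+q}-G_c\ge\Delta_c$ for all $q\ge1$. In particular, every $\Delta_c\le1+R^2$.

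Put $r=\lceil k/(1+R^2)\rceil$ and $\sigma=1-(r-1)(1+R^2)/k>0$. At least $r$ classes have $\Delta_c\ge\sigma$. Otherwise the sum of the $\Delta_c$ would be less than $(r-1)(1+R^2)+k\sigma=k$.

By (5), an input of such a class is classified correctly whenever $|p_i|<\sigma/(2k)$. At most $4k^2R^2/\sigma^2$ coordinates violate this condition. Hence

$$a(p)\ge\frac rk-\frac{4kR^2}{\sigma^2D},$$

and it suffices to take $D$ large. ∎

### Theorem 5

**Proof:** *Part 1.* Put $N=d^4$ and $\theta=\sqrt{80\ln d/d}$. Let $x_i=\xi_i/\sqrt d$ for $1\le i\le N$, where the $\xi_i$ are independent and uniform on $\{\pm1\}^d$. For a fixed real vector $b$ with $\|b\|\le1$, Hoeffding's inequality gives

$$\Pr[|b^Tx_i|\ge u]\le2e^{-du^2/2}.\tag{6}$$

For large $d$, the following three properties hold simultaneously with positive probability.

**(a)** *For all $i\ne j$, $|x_i^Tx_j|<\theta$.*

By (6), the failure probability is at most $2N^2d^{-40}$.

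**(b)** *Every unitary $U$ satisfies $\frac1N\sum_i|x_i^TUx_i-\operatorname{Tr}U/d|^2\le4/d$.*

Let $\zeta_i=(\xi_{ia}\xi_{ib})_{a<b}$ and $\Sigma=\frac1N\sum_i\zeta_i\zeta_i^T$. Then $\mathbb E\Sigma=I$ and $\mathbb E\|\Sigma-I\|_F^2\le\binom d2^2/N\le1/4$. So $\Sigma\preceq2I$ with probability at least $3/4$. We have

$$x_i^TUx_i-\frac{\operatorname{Tr}U}d=\frac1d\sum_{a<b}(U_{ab}+U_{ba})\,\xi_{ia}\xi_{ib}.$$

On the event $\Sigma\preceq2I$, its mean square over $i$ is at most $4\|U\|_F^2/d^2=4/d$.

**(c)** *For every real matrix $B$ of operator norm at most $1$, fewer than $4d^2$ indices $i$ admit $j\ne i$ with $|x_j^TBx_i|\ge\theta$.*

Suppose $4d^2$ such indices exist, and choose a partner $j(i)$ for each. Under a random two-coloring, $i$ is red and $j(i)$ is blue with probability $1/4$. So there are $d^2$ pairs $(i,j(i))$ whose first entries are distinct and never occur as second entries.

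The operator-norm unit ball contains a $\theta/2$-net of size at most $(1+4/\theta)^{d^2}$. Some net matrix $B'$ then has $|x_{j(i)}^TB'x_i|\ge\theta/2$ for all these pairs. Fix $B'$ and the pairs, and condition on the vectors $x_{j(i)}$. The $d^2$ events are now independent, and by (6) each has probability at most $2d^{-10}$. The failure probability is therefore at most

$$\big((1+4/\theta)\cdot N^2\cdot2d^{-10}\big)^{d^2}\longrightarrow0 .$$

Fix states with all three properties. Put $\bar\rho=\frac1N\sum_ix_ix_i^T$ and

$$M^j=\frac1N\big(x_jx_j^T+I-\bar\rho\big).$$

These matrices define a PQC classifier that maximizes $|\langle x_j|\psi\rangle|$. By (a), it is perfect.

Let $F=F(U)\ge8\theta^2=640\ln d/d$. Apply (c) to the entrywise real and imaginary parts of $U$, which both have norm at most $1$. For all but $8d^2$ indices $i$,

$$|x_j^TUx_i|<\sqrt2\,\theta\le\sqrt F/2\qquad\text{for every }j\ne i .$$

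By (b) and the triangle inequality, $|\operatorname{Tr}U|/d\ge\sqrt F-2/\sqrt d\ge\frac34\sqrt F$. Applying (b) again, the fraction of indices with $|x_i^TUx_i|<\sqrt F/2$ is at most $64/(dF)$. All remaining inputs are classified correctly, so

$$1-a(U)\le\frac{64}{dF}+\frac8{d^2}\le\frac{65}{dF}.$$

*Part 2.* Let $U$ be Haar-random. The law of $Ux$ does not depend on $x$, so $\mathbb Ea(U)\le\pi_{\max}$. For each $x$ and $0\le u\le1$,

$$\Pr\big[|\langle x|U|x\rangle|^2<u\big]=1-(1-u)^{d-1}\le du .$$

If $F(U)<\epsilon/d$, then at least half of the data has fidelity below $2\epsilon/d$. By Markov's inequality, this has probability at most $4\epsilon$. The infimum $\alpha$ in the statement thus satisfies $\alpha(1-4\epsilon)\le\pi_{\max}$, and so $\alpha\le\pi_{\max}+4\epsilon$. ∎
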